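# The Number of Groups Produced by Pairwise Fusion of Levels in Penalized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The levels of a nominal covariate are fused in order to replace many coefficients by a few. The $L_0$-fused group lasso ($L_0$-FGL) of Kaufmann and Kateri does this by charging for every pair of levels that is left unfused. This work asks how few groups such a penalty can deliver without placing almost all levels in a single group. For a factor with $K$ levels in a balanced design, with effects below the scale of exact recovery, the answer is a power of $K$. It is $K^{1/2+o(1)}$ for $L_0$-FGL and $K^{1/3+o(1)}$ for its adaptive version, even if there are only two true groups. If the adaptive weights are raised to a power $\gamma$, the exponent is $\max(1,\gamma-1)/(\gamma+2)$, which has its minimum $1/4$ at $\gamma=2$. No other distance-decreasing weights and no other concave penalty can improve on $1/4$. The lower bounds hold for all tuning parameters simultaneously. Weights based on ranks are shown to escape them.

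**Key words:** levels fusion, $L_0$ norm, group lasso, adaptive weights, convex clustering, phase transition

## 1. Introduction

A nominal covariate with many levels is hard to interpret, and a common remedy is to penalize the differences between all pairs of its coefficients. Bondell and Reich (2009) and Gertheiss and Tutz (2010) used the $L_1$ penalty for this purpose, and the same penalty underlies convex clustering (Hocking et al., 2011). Ma and Huang (2017) used concave penalties, and Oelker et al. (2015) the $L_0$ penalty. Kaufmann and Kateri (2022) added a group lasso term to the latter and obtained $L_0$-FGL for logistic regression, with and without adaptive weights. Their asymptotic theory concerns estimation and factor selection. It does not describe the partition of the levels.

All-pairs penalties are known to produce unbalanced partitions. Stokell et al. (2021) pointed out that they favor groups of unequal sizes. The closest asymptotic result is that of Radchenko and Mukherjee (2017), who showed that the unweighted $L_1$ path peels many tiny clusters off the ends of large ones. For unweighted convex clustering in several dimensions, Jiang et al. (2020) proved that the cores of separated Gaussian components are recovered, and Dunlap and Mourrat (2021) proved that nearby balls are not separated. Chiquet et al. (2017) proposed distance-decreasing weights to obtain more balanced solutions. Exact recovery of the partition has been proved for penalties of a different type (Stokell et al., 2021; Behdin et al., 2026). It requires the true values to be separated by order $\sqrt{\log K}$ standard errors, where $K$ is the number of levels.

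Below that separation one can still hope for a short summary of the factor, such as a low, a medium and a high group. We ask whether some choice of tuning, weights or penalty function gives one. To our knowledge, the number of groups has not been determined for the $L_0$ penalty, and no lower bound covers general weights or penalty functions.

We show that every such fit either has one group containing almost all levels, or has polynomially many groups. Table 1 lists the exponents.

| Fusion penalty | Weights | Exponent of $K$ |
|---|---|---|
| $L_0$ | non-adaptive | $=1/2$ |
| $L_0$ | adaptive | $=1/3$ |
| $L_0$ | squared adaptive | $=1/4$ |
| best concave | best distance-decreasing | $=1/4$ |
| $L_1$ | adaptive | $\ge 1/2$ |
| $L_1$ | any distance-decreasing | $\ge 1/3$ |

*Table 1: Smallest attainable number of groups, when a fixed fraction of the levels must lie outside the largest group.*

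Section 2 sets up the model and the class of penalties, and Section 3 states the results. Section 4 draws consequences for the choice of weights. All proofs are in Appendix A.

## 2. Pairwise fusion in logistic regression

Suppose that the first of $J$ factors is nominal, with levels $r=0,\dots,K-1$ and reference level $0$. Each level is observed together with the same $m$ patterns $\boldsymbol v_1,\dots,\boldsymbol v_m$ of the other covariates, so that $n=Km$. The patterns need not be distinct, and $J=1$ is allowed. The binary responses $Y_{ri}$ are independent, with

$$\operatorname{logit}\mathbb P(Y_{ri}=1)=\beta_0+\beta_{1,r}+\boldsymbol v_i\boldsymbol\beta_{-1},\qquad \beta_{1,0}=0. \tag{2.1}$$

We write $L_n$ for the log likelihood, $\boldsymbol\beta^*$ for the true parameter and $\tilde{\boldsymbol\beta}$ for the maximum likelihood (ML) estimate.

### 2.1 All-Pairs Penalties

**Definition 2.1.** An *all-pairs estimate* is a global minimizer $\hat{\boldsymbol\beta}$ of

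$$M_{pen}(\boldsymbol\beta)=-L_n(\boldsymbol\beta)+\lambda\|\boldsymbol\beta_1\|_2+\sum_{0\le r<s<K}w_{rs}\,\rho(|\beta_{1,r}-\beta_{1,s}|)+P_{-1}(\boldsymbol\beta_{-1}), \tag{2.2}$$

where $\lambda\ge0$ and

- $w_{rs}=w(|\tilde\beta_{1,r}-\tilde\beta_{1,s}|)$ for a non-increasing $w:[0,\infty)\to[0,\infty]$, with $\infty\cdot0=0$;
- $\rho:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, with $\rho(0)=0<\rho(1)$;
- the penalty $P_{-1}$ on the other factors is non-negative, lower semicontinuous and zero at $\boldsymbol 0$.

This class contains the $L_1$, SCAD and minimax concave penalties, the $L_0$ penalty $\rho_0(v)=1\{v>0\}$, and its sigmoid approximation $2/(1+e^{-cv})-1$.

The *power weights* with exponent $\gamma\ge0$ are

$$w(d)=\tau(\sqrt m\,d)^{-\gamma},\qquad\tau>0. \tag{2.3}$$

With the weights of Kaufmann and Kateri (2022, Section 5.1), $L_0$-FGL is the case $\rho=\rho_0$, $\gamma=0$, and adaptive $L_0$-FGL is the case $\rho=\rho_0$, $\gamma=1$. In their notation, $\lambda=\lambda_1w_1^{(1)}$ and $\tau=\lambda_0(2/K)^{3/2}m^{\gamma/2}$.

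### 2.2 Measures of Fusion

A *group* is a maximal set of levels of the first factor with the same coefficient. Let $N(\boldsymbol\beta)$ be the number of groups and $G(\boldsymbol\beta)$ the fraction of levels in the largest one. If $G\to1$, almost all pairs are fused. The false negative rate of fusion then tends to one whenever a fixed fraction of the pairs truly differ.

The information lost by grouping is measured by

$$V(\boldsymbol\beta)=\frac mK\sum_{\text{groups }B}\ \sum_{r\in B}\Big(\tilde\beta_{1,r}-\frac1{|B|}\sum_{s\in B}\tilde\beta_{1,s}\Big)^2 .$$

Thus $V\to0$ means that the spread of the ML estimates within groups is negligible compared with their standard errors.

## 3. Theoretical Properties of the Fitted Partition

Throughout, $K\to\infty$ and the conditions (Reg1)–(Reg3) of Appendix A.1 hold. Their main content is that $m\ge K^2$ and that the true effects of the first factor are $o(\sqrt{\log K})$ standard errors. Put

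$$\alpha_\gamma=\max(1,\gamma-1).$$

We begin with the lower bounds.

**Theorem 3.1** (Lower bounds on the number of groups). Fix $\eta\in(0,1)$, $\varepsilon>0$ and $\gamma\ge0$. Let $q=1$ for the $L_1$ penalty $\rho(v)=v$, and $q=0$ for any other $\rho$. With probability tending to one, the following hold simultaneously for all choices of $(\lambda,w,\rho,P_{-1})$ and all all-pairs estimates with $G(\hat{\boldsymbol\beta})\le1-\eta$.

(i) $N(\hat{\boldsymbol\beta})\ge K^{1/(4-q)-\varepsilon}$.

(ii) If $w$ is given by (2.3), and $\rho=\rho_0$ or $\gamma\ge1$, then $N(\hat{\boldsymbol\beta})\ge K^{\alpha_\gamma/(2+\gamma-q)-\varepsilon}$.

*Proof.* See Appendix A.3.

Since the statement is simultaneous, it applies when the tuning, the weight function and $\rho$ are chosen from the data, by cross-validation or in any other way.

The next theorem follows the $L_0$ penalty along its path and locates a phase transition.

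**Theorem 3.2** (The path of $L_0$-FGL). Let $\rho=\rho_0$ and let $w$ be given by (2.3), with $\gamma$ fixed.

(i) There is a constant $C$ such that, with probability tending to one, all all-pairs estimates, for all $\tau$, $\lambda$ and $P_{-1}$, satisfy
$$N(\hat{\boldsymbol\beta})\le2+C\tau^{-1/(2+\gamma)}\sqrt{\log K}.$$

(ii) If $\tau=K^{-\alpha+o(1)}$ with $\alpha<\alpha_\gamma$, then $G(\hat{\boldsymbol\beta})\to1$.

(iii) If $\tau=K^{-\alpha+o(1)}$ with $\alpha>\alpha_\gamma$, and $\lambda\le\sqrt n/\log K$, then
$$G(\hat{\boldsymbol\beta})\to0,\qquad V(\hat{\boldsymbol\beta})\to0,\qquad\frac{\log N(\hat{\boldsymbol\beta})}{\log K}\to\min\Big(1,\frac{\alpha}{2+\gamma}\Big).$$

The limits hold in probability, uniformly in $\lambda$, $P_{-1}$ and the choice of the minimizer.

*Proof.* See Appendix A.4.

Together, the two theorems answer our question. Let $N_\gamma(\eta)$ be the smallest number of groups among the estimates with $G\le1-\eta$ that are obtained from $\rho_0$ and (2.3) as $\tau,\lambda>0$ vary. Here $P_{-1}$ may depend on the tuning in any prescribed way. Let $N_{all}(\eta)$ be the same minimum over all all-pairs estimates.

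**Theorem 3.3** (Exact exponents). For every $\eta\in(0,1)$ and $\gamma\ge0$,

$$\frac{\log N_\gamma(\eta)}{\log K}\to_P\frac{\max(1,\gamma-1)}{\gamma+2},\qquad\frac{\log N_{all}(\eta)}{\log K}\to_P\frac14 .$$

*Proof.* See Appendix A.5.

The transition is abrupt. If the number of groups has an exponent below the critical one, the fit merges almost all levels. Any larger exponent suffices for a fit with $V\to0$.

**Remark 3.4** (Origin of the fourth root). The following calculation motivates the proof. Measure distances in standard errors and consider $\rho_0$. A cut through the center of the data gains about $K$ in log likelihood and separates about $(Kd)^2$ pairs at distance at most $d$. It can therefore pay off only if the weight at distance $d$ is at most about $1/(Kd^2)$. Fusing two isolated levels at distance $d$ costs about $d^2$, so it requires $d\lesssim K^{-1/4}$. The most extreme $K^{1/4-\varepsilon}$ levels are typically further apart than that.

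**Remark 3.5** (On the assumptions).

1. The condition $m\ge K^2$ follows from the assumption $p_n^4/n\to0$ that Kaufmann and Kateri (2022, Theorem 3.4) impose on the number $p_n$ of parameters. For $J=1$ and non-adaptive weights, the tuning in that theorem is $\tau\asymp K^{-2}$ and $\lambda\asymp\sqrt m$. By Theorem 3.2(iii), a factor without any effect then keeps $K^{1-o(1)}$ distinct coefficients.
2. In (Reg3), $o(\cdot)$ cannot be replaced by $O(\cdot)$. Take $J=1$, $\lambda=0$ and two true groups of equal size at distance $\Delta=C\sqrt{\log K/m}$. Let $w$ be infinite on $[0,\Delta/2]$ and zero beyond. For large $C$, Hoeffding's inequality shows that the two groups are recovered with probability tending to one.
3. The results also hold for independent observations $z_r\sim N(\mu_r,1)$ with $\max_r|\mu_r|=o(\sqrt{\log K})$ and squared error loss, with $m=1$ in the formulas. Lemma A.2 is then immediate and (A.1) holds directly. This covers univariate convex clustering and its concave variants.

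## 4. Choice of the Weights

Theorem 3.3 quantifies the benefit of adaptive weights, which lower the exponent from $1/2$ to $1/3$. Squaring them lowers it to the best possible value. Higher powers are harmful, and the exponent tends to $1$ as $\gamma\to\infty$.

The obstruction comes from using one function $w$ both in the center of the data, where the ML estimates are crowded, and in the tails, where they are sparse. It disappears if the levels are first sorted and the factor is then treated as ordinal. Sorting by a preliminary estimate is an idea of Ke et al. (2015).

**Theorem 4.1** (Rank-based weights). Sort the levels by $\tilde\beta_{1,r}$. In (2.2), take $\rho=\rho_0$ and $\lambda\le\sqrt n/\log K$. Put $w_{rs}=K/\log^2K$ for neighbors in the sorted order and $w_{rs}=0$ otherwise. Then every global minimizer satisfies $G\to_P0$, $V\to_P0$ and $N=O_P(\log^{3/2}K)$.

*Proof.* See Appendix A.5.

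## 5. Conclusion

For weakly separated levels, pairwise fusion cannot give a short summary of a large factor. The smallest attainable number of groups grows like the square root of $K$ for $L_0$-FGL, the cube root for its adaptive version, and the fourth root for the best all-pairs penalty. Increasing the group lasso term does not help, whereas rank-based weights do.

The results concern global minimizers and determine exponents only. The bounds for the $L_1$ penalty are not claimed to be sharp. Designs with unequal level frequencies remain open.

# Appendix

## A. Proofs

### A.1 Regularity conditions

**(Reg1)** Model (2.1) holds, its design matrix has full column rank, and the true linear predictors are bounded in absolute value by a constant.

**(Reg2)** $m\ge K^2$ and $\log m=o(K)$.

**(Reg3)** $\max_r|\beta^*_{1,r}|=o\big(\sqrt{\log K/m}\big)$.

Below, $K$ is large and $c,C$ are positive constants that may change from line to line. Neither the constants nor the meaning of "large" depends on the penalty, except through a fixed $\gamma$.

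### A.2 Auxiliary lemmas

Put $S_r=\sum_iY_{ri}$, $Y_{\cdot i}=\sum_rY_{ri}$ and $\sigma^2=\operatorname{Var}S_0\asymp m$. Define

$$z_r=(S_r-\mathbb ES_0)/\sigma,\qquad\mu_r=\sigma\beta^*_{1,r},\qquad L=2\sqrt{\log K}.$$

By (Reg3), we can fix deterministic sequences $D$ and $R$ with

$$D\ge2+\max_r|\mu_r|,\qquad D\to\infty,\qquad D=o(R),\qquad R=o(L).$$

Fix $\delta\in(0,1)$ and $0<a<b<1$, and set

$$d_0=K^{-b},\qquad u_0=\sqrt{(2-a-b)\log K},\qquad T=\{r:z_r>u_0\}.$$

A level $r$ is *central* if $|z_r|\le2D$. It is *isolated* if $z_r\ge u_0+R$ and $|z_r-z_s|>d_0$ for all $s\ne r$. No central level belongs to $T$.

**Lemma A.1** (The data). Let $k_0>2/(b-a)$ be an integer. With probability tending to one, the following hold.

**(E1)** $\max_r|z_r|\le L$ and $\sum_rz_r^2\le CKD^2$. Level $0$ is central, and so are all but $o(K)$ levels. All $S_r/m$ and $Y_{\cdot i}/K$ lie in $[c,1-c]$.

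**(E2)** Every interval $I\subset[-2D,2D]$ of length $|I|\ge K^{\delta-1}/8$ contains at least $K^{1-\delta/3}|I|$ of the $z_r$.

**(E3)** $|T|\le1/d_0$, and no $z_r$ lies in $[u_0-d_0,u_0]$. Every interval of length $k_0d_0$ contains fewer than $k_0$ of the $z_r$ with $r\in T$.

**(E4)** At least $K^a\log K$ levels are isolated.

*Proof.* Let $\psi_*$ be the cumulant generating function of $z_0$. Let $P_\mu$ have density $\exp\{\mu z-\psi_*(\mu)\}$ with respect to the law of $z_0$, so that $z_r\sim P_{\mu_r}$. We have $\psi_*'(0)=0$, $\psi_*''(0)=1$ and $|\psi_*'''|\le\psi_*''/\sigma$. Hence, uniformly in $|\mu|\le2L$, $\psi_*(\mu)=\mu^2/2+o(1)$, and $P_\mu$ has mean $\mu+o(1)$ and variance $1+o(1)$. By the Berry–Esseen theorem for independent Bernoulli variables, its distribution function is within $C/\sigma\le C/K$ of the corresponding normal one.

Let $I$ be an interval with $(\log K)/K\le|I|\le1$ that contains a point $y\in[-2L,2L]$. Then $P_y(I)\asymp|I|$, and $\log(dP_{\mu_r}/dP_y)=-y^2/2+O(DL)$ on $I$. Therefore, uniformly,

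$$\mathbb P(z_r\in I)=K^{o(1)}\,|I|\,e^{-y^2/2}. \tag{A.1}$$

For (E1), Chernoff's bound gives $\mathbb P(|z_r|>L)\le K^{-2+o(1)}$, which also controls $S_r/m$. The claims on $\sum z_r^2$ and on central levels follow from $|\mathbb Ez_r|\le D$, $\operatorname{Var}z_r\le2$ and $D\to\infty$. The claim on $Y_{\cdot i}$ follows from Hoeffding's inequality and $\log m=o(K)$.

For (E2), divide $[-2D,2D]$ into cells of length between $K^{\delta-1}/64$ and $K^{\delta-1}/32$. By (A.1), the expected count of a cell is $K^{1+o(1)}$ times its length, that is, $K^{\delta+o(1)}$. By Chernoff's bound and a union bound, all cells receive at least half of their expected count. At least half of $I$ is covered by cells contained in $I$.

For (E3), note that $Ke^{-u_0^2/2}=K^{(a+b)/2}$. The expected count in $(u_0,L]$ is thus at most $K^{(a+b)/2+o(1)}=o(1/d_0)$. In a subinterval of $[u_0-1,L+1]$ of length $O(d_0)$, it is at most $K^{-(b-a)/2+o(1)}$. This gives the first two claims. The probability that such a subinterval receives $k_0$ points is at most the $k_0$-th power of its expected count. A union bound over $O(L/d_0)$ overlapping intervals of length $2k_0d_0$ gives the third claim.

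For (E4), the count in $[u_0+R,u_0+R+1]$ has mean $K^{(a+b)/2+o(1)}$ and variance at most its mean. Given that $z_r$ falls there, level $r$ fails to be isolated with probability $o(1)$, by independence and the preceding bound. Chebyshev's and Markov's inequalities complete the proof. ∎

From now on we work on the event of Lemma A.1. The next lemma removes the other factors from the problem.

**Lemma A.2** (Standardization). The ML estimate exists, $M_{pen}$ has a minimizer, and the following hold.

(i) There is $\nu\asymp m^{-1/2}$ such that $\nu(z_r-z_s)\le\tilde\beta_{1,r}-\tilde\beta_{1,s}\le2\nu(z_r-z_s)$ whenever $z_r\ge z_s$.

(ii) For each minimizer $\hat{\boldsymbol\beta}$ there are $\chi\in[c,C]$, a convex function $\psi$ and a vector $\hat t\in[-2L,2L]^K$ with $\hat t_r-\hat t_0=\chi\sigma\hat\beta_{1,r}$, such that $\hat t$ minimizes

$$Q(t)=\sum_r\{\psi(t_r)-z_rt_r\}+\frac\lambda\sigma\|t-t_0\boldsymbol 1\|_2+\chi\sum_{r<s}w_{rs}\,\rho\Big(\frac{|t_r-t_s|}{\chi\sigma}\Big)$$

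over $\mathbb R^K$. On $[-4L,4L]$ we have $\frac12\le\psi''\le2$ and $|\psi'(t)-t|\le K^{-1/2}$. The mean of $\hat t$ is $O(D)$.

*Proof.* Write the linear predictor as $\theta_r+o_i$, where the $o_i$ depend only on $\boldsymbol\beta_{-1}$ and have median zero. For fixed $\boldsymbol\beta_{-1}$, the vector $\theta$ ranges over $\mathbb R^K$. With $\Psi(\theta)=\sum_i\log(1+e^{\theta+o_i})$,

$$-L_n=\sum_r\{\Psi(\theta_r)-S_r\theta_r\}-\sum_iY_{\cdot i}\,o_i .$$

Every minimizer of $-L_n$ or $M_{pen}$ satisfies

$$-L_n\le n\log2,\qquad\min_sS_s\le\Psi'(\theta_r)\le\max_sS_s\quad\text{for all }r. \tag{A.2}$$

The first claim follows by comparison with $\boldsymbol\beta=\boldsymbol0$. If the second failed, projecting all $\theta_r$ onto the interval it describes would lower the loss without increasing any penalty.

Assume (A.2) and put $A=m^{-1}\sum_i|o_i|$. By Markov's inequality for the $|o_i|$, any $\theta$ with $\Psi'(\theta)/m\in[c,1-c]$ has $|\theta|\le C(1+A)$. Apply Jensen's inequality to $\Psi$ at the mean $\bar\theta$, and use $|S_r-\bar S|\le2\sigma L$. This gives

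$$-L_n\ge\sum_i\big\{K\log(1+e^{\bar\theta+o_i})-Y_{\cdot i}(\bar\theta+o_i)\big\}-CK\sigma L(1+A).$$

By (E1), the $i$-th summand is at least $cK|\bar\theta+o_i|$. Since the $o_i$ have median zero, $-L_n\ge cnA-o(n)(1+A)$. Hence $A\le C$.

For every $\boldsymbol\beta_{-1}$, the likelihood is maximized in $\theta$ at $\Psi'(\theta_r)=S_r$. So the bound on $A$ and full column rank show that the profile of $-L_n$ has a nonempty bounded sublevel set. Thus the ML estimate exists, the strictly convex function $-L_n$ is coercive, and the lower semicontinuous function $M_{pen}$ attains its minimum.

Now fix $\boldsymbol\beta_{-1}$ at a minimizer and solve $\Psi'(\theta_*)=\mathbb ES_0$. Then $|\theta_*|\le C$, and at least half of the $|o_i|$ are at most $2A$. Consequently $\chi:=\Psi''(\theta_*)/\sigma^2\in[c,C]$. Put

$$t=\chi\sigma(\theta-\theta_*),\qquad\psi(t)=\chi\{\Psi(\theta)-\theta\,\mathbb ES_0\}.$$

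Then $\chi M_{pen}=Q$ up to a constant. Moreover $\psi'(0)=0$, $\psi''(0)=1$ and $|\psi'''|\le\psi''/(\chi\sigma)$, which gives the bounds on $\psi'$ and $\psi''$.

By (A.2), $|\psi'(\hat t_r)|\le L$, so $|\hat t_r|\le2L$. The intercept is unpenalized, so $\sum_r\psi'(\hat t_r)=\sum_rz_r$, and (E1) bounds the mean of $\hat t$. For the ML estimate, the same construction gives $\psi'(t_r)=z_r$ with $\psi''=1+o(1)$, which proves (i). ∎

Next we absorb the group lasso into the loss, using the standard quadratic upper bound on a norm. The reference level needs some care.

**Lemma A.3** (Removing the group lasso). Let $\hat{\boldsymbol\beta}_1\ne\boldsymbol0$, and put

$$\kappa=\frac{\lambda}{\sigma\|\hat t-\hat t_0\boldsymbol1\|_2},\qquad\hat x_r=\hat t_r+\kappa(\hat t_r-\hat t_0).$$

Then $\hat x$ has the same groups as $\hat{\boldsymbol\beta}$, and there is a function

$$F(x)=\sum_r\{\phi(x_r)-z_rx_r\}+\sum_{r<s}\omega_{rs}\,\varrho(|x_r-x_s|)$$

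with the following properties. We call its two sums the loss and the penalty.

**(P1)** $\frac12\le\phi''\le2$ and $|\phi'(x)-x|\le1$ on an interval containing $[-2L,2L]$ and every $[\hat x_r-2L,\hat x_r+2L]$.

**(P2)** $\varrho$ is obtained from $\rho$ by rescaling argument and value, and $\varrho(D)=1$. In particular, $\varrho$ is subadditive and $\min(1,v/D)\le\varrho(v)\le1+v$.

**(P3)** $\omega_{rs}=\Lambda w_{rs}$ for some $\Lambda>0$, and $\Lambda=\chi(1+\kappa)$ if $\rho=\rho_0$. With $W(d)=\Lambda w(\nu d)$,
$$W(2|z_r-z_s|)\le\omega_{rs}\le W(|z_r-z_s|).$$
If $z_l\le z_s\le z_r$, then $\omega_{lr}\le\min(\omega_{ls},\omega_{sr})$.

**(P4)** $F(x)\ge F(\hat x)$ if $x_0=\hat x_0$, and also if $K^{-1}\sum_rx_r\le x_0\le\hat x_0$.

**(P5)** The penalty at $\hat x$ and $\sum_r\hat x_r^2$ are both at most $CKD^2$.

*Proof.* Let $Q^\kappa$ be $Q$ with the group lasso term replaced by $\frac\kappa2\|t-t_0\boldsymbol1\|_2^2$. For $\hat y>0$ we have $y\le y^2/(2\hat y)+\hat y/2$, with equality at $y=\hat y$. Hence $\hat t$ also minimizes $Q^\kappa$. Substitute $x=t+\kappa(t-\hat t_0)$ and define

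$$\phi(x)=(1+\kappa)\Big\{\psi(t)+\frac\kappa2(t-\hat t_0)^2\Big\}.$$

With $g=(1+\kappa)\chi\sigma$, put $\varrho(v)=\rho(v/g)/\rho(D/g)$ and $\Lambda=\chi(1+\kappa)\rho(D/g)$. Then $\phi'(x)-x=\psi'(t)-t$ and $\phi''=(\psi''+\kappa)/(1+\kappa)$. Together with Lemma A.2, this gives (P1)–(P3).

Up to a constant, $F/(1+\kappa)$ is $Q^\kappa$ with $\|t-t_0\boldsymbol1\|_2$ replaced by $\|t-\hat t_0\boldsymbol1\|_2$. Under either condition of (P4), the second norm is at least the first, and they agree at $\hat t$. This proves (P4).

Let $\bar t$ and $\bar x$ be the means of $\hat t$ and $\hat x$, and put $y=\hat x-\bar x\boldsymbol1$. Multiplying $Q^\kappa(\hat t)\le Q^\kappa(\bar t\boldsymbol1)$ by $1+\kappa$ and using $\psi''\ge\frac12$, we obtain

$$\sum_{r<s}\omega_{rs}\varrho(|\hat x_r-\hat x_s|)+\frac14\|y\|_2^2+\frac K2(\bar x-\bar t)^2\le\langle z,y\rangle\le2\|z\|_2^2+\frac18\|y\|_2^2 .$$

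Now (P5) follows from (E1) and $\bar t=O(D)$. ∎

All perturbations of $\hat x$ below stay within the interval of (P1).

### A.3 Proof of Theorem 3.1

We first show that the weights must be small unless one group dominates. We then show that small weights cannot fuse the tail.

**Lemma A.4.** If $G(\hat{\boldsymbol\beta})\le1-\eta$, then

$$W(R)\le CD^2/K,\qquad W(d)\le K^{\delta-1}d^{-2}\quad\text{for }K^{\delta-1}\le d\le1 .$$

For the power weights (2.3), it follows that $W(d)\le K^{-(1-\delta)\alpha_\gamma}d^{-\gamma}$ for all $d>0$.

*Proof.* Cut the fitted values just above or just below a median group. One of these cuts divides the levels into sets $U$ and $U^c$, each of size at least $\eta K/2$, with $\hat x_r>\hat x_s$ for $r\in U$ and $s\in U^c$. We claim that

$$\sum_{r\in U,\ s\in U^c}\omega_{rs}\le CKD^2. \tag{A.3}$$

By (P5), the crossing pairs with $\varrho(\hat x_r-\hat x_s)>\frac12$ have total weight at most $CKD^2$. To treat the others, move the side not containing level $0$ towards the other side by a small $h>0$. By (P1), (P5) and (E1), the loss increases by at most $CKDh$. No term of the penalty increases. If $v=\hat x_r-\hat x_s$ satisfies $\varrho(v)\le\frac12$, then $v<D$, and concavity gives

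$$\frac{\varrho(v)-\varrho(v-h)}h\ge\frac{\varrho(D)-\varrho(v)}{D-v}\ge\frac1{2D}.$$

By (P4), these pairs also have total weight at most $CKD^2$. This proves (A.3).

Each side contains at least $\eta K/4$ central levels, and two central levels have weight at least $W(8D)\ge W(R)$. So (A.3) gives the first bound.

For the second, divide $[-2D,2D]$ into bins of length between $d/8$ and $d/4$. By (E2), each bin contains at least $K^{1-\delta/3}d/8$ levels. Say that a bin is of type $U$ if at least a fraction $\eta/4$ of its levels lie in $U$, and define type $U^c$ likewise. Every bin has at least one type, and both types occur. Hence some bin of type $U$ is equal or adjacent to a bin of type $U^c$. Levels in these bins are within distance $d/2$, so (A.3) yields

$$c\,K^{2-2\delta/3}d^2\,W(d)\le CKD^2 .$$

This proves the second bound. For power weights, $W(d)=W(1)d^{-\gamma}$. Apply the second bound at $d=1$ if $\gamma\le2$, and at $d=K^{\delta-1}$ if $\gamma>2$. ∎

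**Lemma A.5.** Let $\hat{\boldsymbol\beta}_1\ne\boldsymbol0$ and $\Sigma=\sum_{1\le j\le1/d_0}W(jd_0)$. Suppose that $W(R)\le CD^2/K$ and that one of the following holds:

(a) $\varrho(d_0)\,\Sigma\le d_0^2/\log K$;

(b) $\rho=\rho_0$ and $W(d_0)\le d_0^2$.

Then $N(\hat{\boldsymbol\beta})\ge K^a$.

*Proof.* Let $l$ be isolated or outside $T$. By (E3), all other levels of $T$ are at distance more than $d_0$ from $z_l$. Each shell $jd_0\le|z-z_l|<(j+1)d_0$ contains fewer than $2k_0$ of them, and at most $1/d_0$ shells are occupied. In both cases (a) and (b) we have $\Sigma\le Dd_0$. Therefore

$$\sum_{r\in T\setminus\{l\}}\omega_{lr}\le2k_0\Sigma\le\zeta:=\log^{-2}K. \tag{A.4}$$

**Step 1: Levels outside $T$ have $\hat x_l\le u_0+3$.** For $u\in[u_0+2,u_0+3]$, put

$$n(u)=\#\{l\notin T:\hat x_l>u\},\qquad E(u)=\sum_{l\notin T}(\hat x_l-u)_+ .$$

Replace $\hat x_l$ by $\min(\hat x_l,u)$ for all $l\notin T$. By (P5), the new mean is at most $CD\le u$, so (P4) applies even if level $0$ moves.

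For $x\ge u$ and $l\notin T$, (P1) gives $\phi'(x)-z_l\ge1$. Thus the loss decreases by at least $E(u)$. The penalty within $T$ and within its complement does not increase. By (P2) and (A.4), the penalty between the two sets increases by at most $\zeta\{n(u)+E(u)\}$.

It follows that $E(u)\le2\zeta n(u)$. Since $E(u)\ge4\zeta\,n(u+4\zeta)$, we get $n(u+4\zeta)\le n(u)/2$. Starting from $u_0+2$, the count reaches zero after $O(\log K)$ such steps, whose total length is less than $1$.

**Step 2: Isolated levels have $\hat x_r\ge u_0+R/2$.** The total weight at an isolated level $r$ is at most $\zeta+KW(R)\le CD^2$. Raising $\hat x_r$ by $D$ therefore increases the penalty by at most $CD^2$. If $\hat x_r<z_r-R/2$, the same move lowers the loss by at least $D(R/2-D-1)$. As $D=o(R)$, this contradicts (P4).

**Step 3: Case (a).** Suppose that two isolated levels with $z_r>z_s$ share a value $\xi$. Put $h=d_0/4$, and move $r$ to $\xi+h$ and $s$ to $\xi-h$. The loss changes by at most

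$$-h(z_r-z_s)+2h^2\le-d_0^2/8 .$$

For $l\notin T$, Steps 1 and 2 give $v=\xi-\hat x_l>h$. The two penalty terms linking $l$ to $r$ and $s$ change by

$$\omega_{lr}\{\varrho(v+h)-\varrho(v)\}-\omega_{ls}\{\varrho(v)-\varrho(v-h)\}\le0,$$

since $\omega_{lr}\le\omega_{ls}$ and $\varrho$ is concave and non-decreasing. By subadditivity and (A.4), the penalty within $T$ increases by at most $4k_0\varrho(d_0)\Sigma=o(d_0^2)$. This contradicts (P4). Hence the isolated levels lie in distinct groups, and (E4) applies.

**Step 4: Case (b).** Let $B$ be the group of an isolated level, with value $\xi$. By Steps 1 and 2, $B\subset T$. Let $\ell$ be the diameter of $\{z_r:r\in B\}$, and suppose that $\ell\ge4k_0d_0$.

Some $r\in B$ has $|z_r-\phi'(\xi)|\ge\ell/2$. Let $B'$ consist of the levels reachable from $r$ within $B$ by steps of length at most $d_0$ in $z$. By (E3), $|B'|<k_0$. So the numbers $z_s-\phi'(\xi)$, $s\in B'$, have a common sign and absolute value at least $\ell/4$.

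Move $B'$ by $\ell/8$ in the direction of that sign. The loss decreases by at least $|B'|\ell^2/64$. Only pairs between $B'$ and $B\setminus B'$ become newly unfused, and each has weight at most $W(d_0)\le d_0^2$. By (E3), $|B|\le2\ell/d_0$, so the penalty increases by at most $2|B'|\ell d_0$. Thus (P4) forces $\ell\le128d_0$.

In every case $\ell\le Cd_0$, and (E3) gives $|B|\le C$. By (E4), there are at least $C^{-1}K^a\log K\ge K^a$ groups. ∎

*Proof of Theorem 3.1.* Let $e$ be $1/(4-q)$ in (i) and $\alpha_\gamma/(2+\gamma-q)$ in (ii). We may assume $\varepsilon<e$. Take $a=e-\varepsilon$, and choose $b,\delta$ with $a<b<(1-\delta)e$. Only finitely many values of $e$ occur, and the events of Lemma A.1 do not involve the penalty. This gives the simultaneity.

Lemma A.4 supplies the bound on $W(R)$ needed in Lemma A.5. Note also that $\varrho(d_0)\le d_0^q$.

For (i), Lemma A.4 gives $\Sigma\le2K^{\delta-1}d_0^{-2}$. Since $(4-q)b<1-\delta$, condition (a) holds.

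For (ii) with $\gamma\ge1$, it gives $\Sigma\le K^{-(1-\delta)\alpha_\gamma}d_0^{-\gamma}(1+\log K)$. Since $(2+\gamma-q)b<(1-\delta)\alpha_\gamma$, condition (a) holds again.

For (ii) with $\rho=\rho_0$, it gives $W(d_0)\le K^{-(1-\delta)\alpha_\gamma}d_0^{-\gamma}\le d_0^2$, which is condition (b). ∎

### A.4 Proof of Theorem 3.2

If $\hat{\boldsymbol\beta}_1=\boldsymbol0$, parts (i) and (ii) are trivial. Otherwise (P3) gives

$$W(d)\asymp(1+\kappa)\,\tau d^{-\gamma}. \tag{A.5}$$

**Step 1: The groups not containing level $0$ are ordered by $z$.** This is an $L_0$ counterpart of the order preservation that Chiquet et al. (2017) proved for the $L_1$ penalty.

Take two such groups, with values $\xi<\xi'$. List their union in increasing order of $z$, and let $e=(e_i)$ be the indicator of the upper group. If the two values are reassigned within this union, $F$ equals a constant plus

$$H(e)=\sum_ic_ie_i+\sum_{i<j}\omega_{ij}|e_i-e_j|,\qquad c_i=\phi(\xi')-\phi(\xi)-z_i(\xi'-\xi).$$

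By (P4), $e$ minimizes $H$ over binary vectors.

Let $f$ be the least squares non-decreasing fit to $e$. On each maximal run where $f$ is constant, the initial partial sums of $e-f$ are non-negative and the total is zero (Robertson et al., 1988, Chapter 1). Summation by parts shows that, over a run, $\sum_ig_i(e_i-f_i)$ is non-negative for non-increasing $g$ and non-positive for non-decreasing $g$.

The same property shows that $e$ steps from $0$ to $1$ between consecutive runs. An infinite weight occurs only between levels with equal $z$, and such levels are then fused. Hence all weights between different runs are finite.

Since $(c_i)$ is non-increasing, $\sum c_if_i\le\sum c_ie_i$. If a run $I$ precedes a run $I'$, then $\omega_{ij}$ is non-decreasing in $i\in I$ and non-increasing in $j\in I'$, by (P3). Therefore

$$\sum_{I\times I'}\omega_{ij}(f_j-f_i)\le\sum_{I\times I'}\omega_{ij}(e_j-e_i)\le\sum_{I\times I'}\omega_{ij}|e_j-e_i| .$$

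Pairs within a run contribute nothing to $H(f)$. If $e$ were not non-decreasing, some run would contain both a $0$ and a $1$. As all weights are positive, we would have $H(f)<H(e)$. But $H(f)=\int_0^1H(1\{f>y\})\,dy\ge H(e)$. So $e$ is non-decreasing.

**Step 2: Proof of (i).** A small shift of a whole group leaves the $L_0$ penalty unchanged. Hence, for a group not containing level $0$ and having value $\xi$, the number $\phi'(\xi)$ is the mean of its $z_r$.

Let $B,B'$ be consecutive such groups, and let $\ell$ be the diameter of their $z$-values. By (P1), their fitted values differ by at most $2\ell$. Moving $B$ to the value of $B'$ raises the loss by at most $4\ell^2|B|$ and lowers the penalty by at least $|B|\,W(2\ell)$. By (P4) and (A.5), $\ell\ge c\tau^{1/(2+\gamma)}$.

There are $\lfloor(N-1)/2\rfloor$ disjoint consecutive pairs. By Step 1, they span subintervals of $[-L,L]$ with disjoint interiors. This proves (i).

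**Step 3: Proof of (ii).** If $G\le1-\eta$, then Lemma A.4 and (A.5) give $\tau\le CK^{-(1-\delta)\alpha_\gamma}$. This is impossible when $\delta$ is so small that $\alpha<(1-\delta)\alpha_\gamma$.

**Step 4: A comparison fit for (iii).** Put $h=1/\log K$. The Hardy–Littlewood maximal inequality states that, for a measure of total mass $K$ on the line, the centered maximal function exceeds $A$ on a set of length at most $3K/A$. Take $A=4K/h$. Then each interval $[jh,(j+1)h]\subset[-2L,2L]$ contains a point $y$ with

$$\#\{r:|z_r-y|\le d\}\le8Kd/h\qquad\text{for all }d>0 .$$

Choose one such cut point in each interval, and let $t_r$ be the nearest cut point to the left of $z_r$. Then $|t_r-z_r|\le2h$.

The $i$-th nearest $z$-value on either side of a cut point is at distance at least $ih/(8K)$. By Lemma A.2(i), the pairs separated by one cut point have total weight

$$\sum w_{rs}\le C\tau(K/h)^\gamma\sum_{i,j=1}^K(i+j)^{-\gamma}\le C\tau h^{-\gamma}K^{1+\alpha_\gamma}\log K .$$

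There are $O(L/h)$ cut points and $\alpha>\alpha_\gamma$, so the fusion term of $Q(t)$ is at most $K^{1-c}$. Its group lasso term is at most $4L\sqrt K\lambda/\sigma\le CK/\sqrt{\log K}$.

By Lemma A.2, each $\psi(t)-z_rt$ equals $\frac12(t-z_r)^2$ on $[-4L,4L]$, up to a constant and an error $O(LK^{-1/2})$. Thus $Q(\hat t)\le Q(t)$ gives

$$\frac12\sum_r(\hat t_r-z_r)^2+\chi\sum_{r<s}w_{rs}1\{\hat t_r\ne\hat t_s\}\le\frac{CK}{\sqrt{\log K}} . \tag{A.6}$$

**Step 5: Proof of (iii).** Write the sums of squares within groups in terms of pairwise differences. Lemma A.2(i) then gives $V\le CK^{-1}\sum_r(\hat t_r-z_r)^2$, which tends to zero by (A.6).

Put $h'=(\log K)^{-1/8}$. By (A.6), all but $o(K)$ levels have $|\hat t_r-z_r|\le h'$. By the Berry–Esseen bound in Lemma A.1 and Markov's inequality, only $o_P(K^2)$ pairs have $|z_r-z_s|\le3h'$. Hence all but $o_P(K^2)$ pairs have $|\hat t_r-\hat t_s|\ge h'$, and $G\to0$. Moreover, with probability tending to one,

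$$\|\hat t-\hat t_0\boldsymbol1\|_2^2\ge\frac1K\sum_{r<s}(\hat t_r-\hat t_s)^2\ge\frac{Kh'^2}4 .$$

So $\hat{\boldsymbol\beta}_1\neq\boldsymbol0$ and $\kappa\le C/(h'\log K)\le1$.

Now (A.5) gives $W(d)\le C\tau d^{-\gamma}$. Since $\alpha>1$, we have $W(R)\le C/K$. For any $0<a<b<\min\{1,\alpha/(2+\gamma)\}$, we also have $W(d_0)\le d_0^2$. Lemma A.5(b) yields $N\ge K^a$. The matching upper bound follows from (i) and $N\le K$. ∎

### A.5 Proofs of Theorems 3.3 and 4.1

*Proof of Theorem 3.3.* The lower bounds are those of Theorem 3.1. For the upper bound on $N_\gamma(\eta)$, apply Theorem 3.2(iii) with $0<\lambda\le\sqrt n/\log K$ and $\alpha$ arbitrarily close to $\alpha_\gamma$ from above. Finally, $N_{all}(\eta)\le N_2(\eta)$. ∎

*Proof of Theorem 4.1.* Lemma A.2 uses only that the weights are non-negative, so it applies to the rank-based weights. By part (i) of that lemma, sorting by $\tilde\beta_{1,r}$ is the same as sorting by $z_r$.

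In the comparison fit of Step 4 in Appendix A.4, each cut point separates at most one pair of neighbors. Its fusion term is therefore at most $C(L/h)K/\log^2K\le CK/\sqrt{\log K}$, and (A.6) holds again. As in Step 5, it follows that $V\to_P0$ and $G\to_P0$.

A fit with $N$ groups separates at least $N-1$ pairs of neighbors. So (A.6) also gives $(N-1)K/\log^2K\le CK/\sqrt{\log K}$, that is, $N\le1+C\log^{3/2}K$. ∎
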